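\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\mc}{\mathcal}
\newcommand{\step}[1]{\par\smallskip\noindent\emph{#1}}

\title{One Qubit Is Worth Up to $K/2$ Bits:\\
The Sharp Asymptotic Limit of Quantum Advantage with $K$ Contexts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A quantum memory can be measured differently in each deployment context, and this is known to help against one-bit quantizers whose contexts share a sign matrix. We determine how much it can help against arbitrary classical quantizers. The decoder knows the context, but learns about the weights and activation covariances only through the memory. For $K\ge2$ contexts, every $q$-qubit quantizer is reproduced exactly by a classical one with a public seed and $Kq/2+O(\log Kq)$ bits of expected memory. With two contexts, a qubit is therefore asymptotically worth no more than a bit. The factor $K/2$ is optimal for every $K$ under the usual quadratic risk: we construct random layers on which $q$ qubits give risk $o(1)$, while every classical quantizer with $b$ bits has risk at least $1-2b/(Kq)-o(1)$. These layers are artificial, and their width is exponential in $q$. If surrogates must be scaled sign vectors, an advantage linear in $K$ already occurs with well-conditioned covariances and one qubit per weight, using only pairwise entanglement and one $X$ or $Z$ measurement per qubit.
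\end{abstract}

\section{Introduction}

Context-aware post-training quantization (PTQ) stores one compressed description of a layer and uses it in $K$ regimes with different activation statistics. Ichikawa and Mishima~\cite{IM} proposed keeping this description in qubits and letting the context choose the measurement. Their scheme, Quantum Random Access Quantization (QRAQ), can have lower reconstruction risk than the best classical quantizer with one shared sign matrix. For two contexts and rows of length two, they show that a gap remains when one qubit, measured once, is compared with one bit.

A classical memory need not be a shared sign matrix. It can encode all weights jointly and be decoded differently in each context. To value a quantum memory, one must therefore ask how many bits the best classical quantizer needs in order to match $q$ qubits. Simulating each context separately shows that about $Kq$ bits suffice. At the other end, $q$ qubits store no more than $q$ independent bits. The shared-sign comparison does not locate the answer between these two values.

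We show that the worst-case answer is $Kq/2$, to leading order and in expected length. The upper bound comes from coupling: the outcomes of any two measurements, however incompatible, can be stored together for the price of one. The lower bound comes from entangled pairs whose pairing is hidden from the decoder. A classical decoder that does not know the pairing is in the position of the separated players of a nonlocal game, and must pay for the Bell violation again in every context.

\begin{center}
\fbox{\begin{minipage}{0.93\linewidth}
\textbf{Main takeaway.} With $K\ge2$ contexts, the largest asymptotic number of bits that a qubit can replace is $K/2$. Two contexts give no saving in memory rate, for any weights and any loss. A saving first becomes possible with three contexts.
\end{minipage}}
\end{center}

The paper proves three main results.
\begin{itemize}
\item Every $q$-qubit quantizer has an exact classical simulation with a public seed and expected length $Kq/2+O(\log Kq)$.
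\item For every $K\ge 2$, the constant $K/2$ is approached under the quadratic PTQ risk, against classical decoders with arbitrary real outputs. The construction uses very wide layers whose covariances are unknown to the decoder.
\item On an explicit family of well-conditioned layers, one qubit per weight attains a risk that needs $\Omega(K)$ bits per weight, when surrogates must be scaled sign vectors and $K$ is large.
\end{itemize}
Sections~\ref{sec:method} and~\ref{sec:theory} describe the constructions and results. Formal statements and all proofs are in Appendix~\ref{app:proofs}.

\section{Related Work}

\paragraph{Quantization and random access codes.}
QRAQ~\cite{IM} is built from quantum random access codes~\cite{ANTV}. Nayak's bound~\cite{Nayak} limits such codes when the stored bits are independent, and Theorem~\ref{thm:sim} needs no such assumption. The no-go theorem of~\cite{IM} covers schemes that use one measurement in all contexts. Our requirement that the decoder does not know the covariances is the one studied for classical weight quantization by Harbuzova, Ordentlich and Polyanskiy~\cite{HOP}.

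\paragraph{Classical simulation of quantum messages.}
With one measurement, $q$ bits and shared randomness simulate $q$ qubits~\cite{FW}. With all measurements allowed, the cost is exponential in $q$~\cite{Montanaro,CSB}. For finitely many measurements, Montina, Pfaffhauser and Wolf~\cite{MPW} express the asymptotic cost as a minimum channel capacity over couplings of the outcomes, and evaluate it for examples on one qubit. We use their coupling viewpoint and find the largest value of this cost per qubit. Our use of Lieb's triple-matrix inequality~\cite{Lieb} follows its role in entropic uncertainty relations~\cite{FL,BSW}.

\paragraph{Separations and nonlocal games.}
Hidden matching~\cite{BJK} separates $O(\log K)$ qubits from $\Omega(\sqrt K)$ bits when the receiver has $K$ inputs; see also~\cite{ABK}. No choice of matchings lets its standard protocol gain more than a factor $O(K/\log K)$, since on $n$ points it uses $\log n$ qubits and $\min(K,n)$ bits suffice. We are not aware of an earlier separation linear in $K$. Our game is a variant of the Khot--Vishnoi game~\cite{KV} as analyzed by Buhrman, Regev, Scarpa and de~Wolf~\cite{BRSW}, with noise adapted from the short code~\cite{short}. Placing a nonlocal game at locations that a classical device cannot anticipate is also the idea behind the shallow-circuit separation of~\cite{BGK}.

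\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation.}
Logarithms are binary unless written $\ln$. We write $D(\cdot\|\cdot)$ for both classical and quantum relative entropy, and $[K]=\{1,\dots,K\}$.

\paragraph{Instances and risk.}
An instance is $a=(W,\Sigma_1,\dots,\Sigma_K)$, with $W\in\R^{N\times M}$ and $\Sigma_\tau\succeq0$. As in~\cite{IM}, the error of a surrogate $\hat W$ in context $\tau$ is
\begin{equation}
R_\tau(a,\hat W)=\Tr\bigl((W-\hat W)\Sigma_\tau(W-\hat W)^\top\bigr).
\end{equation}
The risk is the expectation of this error over the instance, the context and the quantizer's randomness. Contexts are uniform unless stated otherwise. A quantizer may depend on the distribution of instances, but only its encoder sees the instance.

\paragraph{Quantum quantizers.}
A $q$-qubit quantizer maps $a$ to a state $\rho_a$ on $q\ge1$ qubits. In context $\tau$ it applies a finite POVM $E^\tau=\{E^\tau_y\}_y$ and outputs a surrogate determined by $(\tau,y)$. The POVMs do not depend on $a$. The memory is read once, so any extra copies of a state count toward $q$.

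\paragraph{Classical quantizers.}
A classical quantizer has a public seed independent of $a$. For each seed, the encoder stores a word of a prefix-free binary code. The decoder maps the seed, the word and the context to an arbitrary real matrix. Both may be randomized, and neither has a time bound. The cost is the expected length of the word. Lower bounds in this model also apply to fixed-length memories.

\section{Method: Coupled Readouts and Hidden Pairs}\label{sec:method}

\subsection{Storing two readouts for the price of one}

Only one context is read, so a classical encoder may draw the $K$ potential outcomes from any joint law $P$ with the right marginals. Storing such a sample costs about $D(P\|\nu)$ bits, where $\nu$ is any reference law that does not depend on the instance. For two POVMs on $q$ qubits we take
\begin{equation}\label{eq:nu0}
\nu(y,y')=2^{-q}\Tr(E^1_yE^2_{y'}).
\end{equation}
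Every state admits a coupling with $D(P\|\nu)\le q$. The coupling need not be linear in the state, so incompatibility is no obstacle.

Three contexts can be handled in two ways. Storing one outcome separately is cheap when that outcome carries little information. Gluing two pair couplings along it is cheap when it carries much. The two costs average to at most $3q/2$.

\subsection{Hiding the pairing}

Take $n$ left sites and $n$ right sites with $h$ qubits each. Every site has a public list of $K$ questions of a nonlocal game, one per context. The instance contains a random perfect matching, and the encoder entangles each matched pair. In context $\tau$, every site is measured according to its $\tau$-th question. The pairs then play the game, although the decoder never learns the matching.

A classical word fixes an answer for every site and context. These answers form a classical strategy for the $K$-fold repeated game, and the matching tests it $n$ times. We use a game that entangled players almost always win and whose $K$-fold classical value is $2^{-(1-o(1))Kh}$. One word then serves only a $2^{-(1-o(1))Knh}$ fraction of the instances, whereas the quantum memory has $2nh$ qubits.

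\subsection{Passing to quadratic risk}

We give each possible measurement record its own weight coordinate and penalize the losing records through $\Sigma_\tau$. A real-valued decoder could dilute this penalty by averaging many records. To prevent that, a small \emph{tag register} attaches a tag to the observed record. Some tags have amplitude exactly zero, and they receive a very large penalty. The quantum decoder never produces them. A classical decoder with little memory cannot avoid them on many records at once.

\section{Theoretical Guarantees}\label{sec:theory}

Throughout, $K\ge2$ and the models are those of Section~\ref{sec:prelim}.

\paragraph{Classical simulation.}
The first result preserves output distributions, so it applies to every loss and every context prior.

\begin{theorem}[Informal: $K/2$ bits per qubit suffice]\label{thm:sim}
Every $q$-qubit quantizer can be simulated exactly, on every instance and in every context, with a public seed and $Kq/2+O(\log Kq)$ bits of expected memory. A fixed length of $\lceil K/2\rceil(q+O(\log(1/\eps)))$ bits suffices for total variation error $\eps\le1/2$. See Theorem~\ref{thm:sim-formal}.
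\end{theorem}

In particular, two-context single-shot QRAQ is matched by $1+o(1)$ bits per weight as the layer grows, with its scales stored as before. This is consistent with the resource-fair gap in~\cite{IM}, which is measured against shared-sign quantizers.

\paragraph{Main separation.}
The simulation is optimal, even if the classical quantizer is asked only to match the quadratic risk.

\begin{theorem}[Informal: $K/2$ bits per qubit are needed]\label{thm:sharp}
For every $K$ and $\eps>0$ there is a distribution of instances, of width exponential in $q$ and with random covariances, on which $q$ qubits give risk at most $\eps$ and an empty memory gives risk $1$. On this distribution, every classical quantizer of expected length $b$ has risk at least $1-2b/(Kq)-\eps$. See Theorem~\ref{thm:sharp-formal}.
\end{theorem}

At equal memory, the qubits remove almost all of the risk, and the bits remove at most about a fraction $2/K$ of it. Running the simulation with a suitable probability attains the line $1-2b/(Kq)$, so the whole trade-off is determined up to $O(\eps)$.

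\paragraph{Many layers.}
If $m$ layers are stored together and each has its own context, there are $K^m$ context patterns. The constant does not change.

\begin{theorem}[Informal: joint coding]\label{thm:block}
For independent layers from a finitely supported distribution, read in independent contexts, asymptotically $K/2$ bits per qubit suffice to match the quantum risk. The lower bound of Theorem~\ref{thm:sharp} holds per layer for any number of jointly coded layers. See Theorem~\ref{thm:block-formal}.
\end{theorem}

\paragraph{One qubit per weight.}
The last result keeps the readout of QRAQ: each weight has one qubit, and a Pauli measurement returns its sign.

\begin{theorem}[Informal: linear advantage with sign outputs]\label{thm:chsh}
There is a distribution of instances of width $3\cdot2^K$, with covariance eigenvalues in $[1/2,3/2]$, with the following property. One qubit per weight, with pairwise entanglement and one $X$ or $Z$ measurement per qubit, attains a risk that costs at least $cK-C$ bits per weight for every classical quantizer whose outputs are scaled sign vectors. Here $c,C>0$ are absolute constants. See Theorem~\ref{thm:chsh-formal}.
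\end{theorem}

Entanglement is necessary for this. Unentangled qubits under single-qubit projective measurements can be simulated with two bits each, for any number of contexts~\cite{TB}.

\section{Scope, limitations, and applications}

\paragraph{What is compared.}
The results concern memory size for one readout. The classical simulation may take exponential time and decodes all weights together. It does not exclude quantum advantages in decoding time or locality, or for memories of a few qubits.

\paragraph{Limitations.}
The lower bounds are worst-case constructions and make no claim about trained networks. They use covariances that vary with the instance, and memories at least exponential in $K$. In Theorem~\ref{thm:sharp} the covariances are singular and have very large entries, and there are far fewer qubits than weights. In Theorem~\ref{thm:chsh} the restriction to sign outputs is essential. For $K\ge3$ we do not determine the best constant when the decoder knows the covariances, or when real outputs are combined with a constant number of qubits per weight.

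\paragraph{Applications.}
The results also describe one-way communication for relations in which the receiver has $K$ possible inputs. As the error tends to zero, the largest asymptotic ratio of expected public-coin classical length to quantum length is $K/2$. This follows from Theorem~\ref{thm:sim-formal} and Lemmas~\ref{lem:memory} and~\ref{lem:pairs}.

\section{Conclusion}

Against unrestricted classical codes, the worst-case asymptotic value of a qubit read in one of $K\ge2$ contexts is $K/2$ bits of expected memory. Two incompatible measurements are thus not enough for a saving in rate. With more contexts, entangled pairs at hidden locations turn Bell nonlocality into a saving, and on suitable instances they approach the largest one possible.

\appendix

\section{Full proofs}\label{app:proofs}

Besides textbook inequalities, we use five published results.
\begin{enumerate}
\item[(F1)] \emph{Lieb}~\cite{Lieb}. For positive definite $A,B,C$,
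\[
\Tr e^{\ln A-\ln B+\ln C}\le\int_0^\infty\Tr\bigl[A(B+t)^{-1}C(B+t)^{-1}\bigr]\,dt .
\]
\item[(F2)] \emph{Rejection sampling}~\cite{HJMR}. Let $P,\nu$ be laws on a finite set with $D=D(P\|\nu)<\infty$. From an i.i.d.\ sequence with law $\nu$ one can select a term with law exactly $P$, whose index has expected length at most $D+2\log(D+1)+O(1)$ in a fixed prefix-free code.
\item[(F3)] \emph{Bonami--Beckner}~\cite{OD}. For real $f$ on a Boolean cube with uniform measure and $0\le\varrho\le1$, we have $\sum_A\varrho^{|A|}\hat f(A)^2\le\|f\|_{1+\varrho}^2$.
\item[(F4)] \emph{Egorychev--Falikman}~\cite{Ego,Fal}. A doubly stochastic $n\times n$ matrix has permanent at least $n!/n^n\ge e^{-n}$.
\item[(F5)] \emph{Rao}~\cite{Rao}. For a two-player game of classical value $v$ and any $\delta>0$, there are $C_0,\gamma>0$ such that every classical strategy for $j$ parallel copies wins at least $(v+\delta)j$ of them with probability at most $C_02^{-\gamma j}$.
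\end{enumerate}

\subsection{Coupling of readouts}

\begin{lemma}[Readout coupling]\label{lem:coupling}
Let $K\ge2$, let $\sigma$ be a full-rank state, and let $E^1,\dots,E^K$ be finite POVMs. There is a law $\nu$ on $K$-tuples of outcomes such that, for every state $\rho$, the laws $p_\tau(y)=\Tr(\rho E^\tau_y)$ have a coupling $P$ with
\[
D(P\|\nu)\le\tfrac K2\,D(\rho\|\sigma).
\]
\end{lemma}

\begin{proof}
We measure relative entropy in nats in this proof.

\step{Step 1: the reference law for two contexts.}
Define
\[
\nu_{12}(y,y')=\int_0^\infty\Tr\bigl[E^1_y(\sigma^{-1}+t)^{-1}E^2_{y'}(\sigma^{-1}+t)^{-1}\bigr]\,dt\ \ge0 .
\]
Since $\int_0^\infty(\sigma^{-1}+t)^{-2}dt=\sigma$, this is a probability law with marginals $\nu_\tau(y)=\Tr(\sigma E^\tau_y)$.

\step{Step 2: duality.}
Let $P$ range over the laws on the support of $\nu_{12}$, with marginals $P_1,P_2$, and let $f,g$ range over real functions. The expression
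\[
D(P\|\nu_{12})+\langle p_1-P_1,f\rangle+\langle p_2-P_2,g\rangle
\]
is continuous and convex in $P$ on a compact convex set, and affine in $(f,g)$. The minimax theorem gives
\begin{equation}\label{eq:dual}
\min_{P_1=p_1,\,P_2=p_2}D(P\|\nu_{12})
=\sup_{f,g}\Bigl[\langle p_1,f\rangle+\langle p_2,g\rangle-\ln\sum_{y,y'}\nu_{12}(y,y')e^{f(y)+g(y')}\Bigr],
\end{equation}
where the left side is $+\infty$ if no such $P$ exists.

Put $F=\sum_ye^{f(y)}E^1_y$ and $G=\sum_{y'}e^{g(y')}E^2_{y'}$. The operator Jensen inequality gives $\sum_yf(y)E^1_y\preceq\ln F$, and likewise for $G$. The Gibbs variational principle and (F1) with $B=\sigma^{-1}$ then give
\begin{align*}
\langle p_1,f\rangle+\langle p_2,g\rangle
&\le\Tr\rho(\ln F+\ln G)
\le D(\rho\|\sigma)+\ln\Tr e^{\ln\sigma+\ln F+\ln G}\\
&\le D(\rho\|\sigma)+\ln\sum_{y,y'}\nu_{12}(y,y')e^{f(y)+g(y')}.
\end{align*}
So~\eqref{eq:dual} is at most $D(\rho\|\sigma)$, which is the case $K=2$.

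\step{Step 3: three contexts.}
Let $P_{ij},\nu_{ij}$ be the laws from Steps 1 and 2 for each pair. With $0/0=0$, set
\[
P'=P_{13}\otimes p_2,\quad \nu'=\nu_{13}\otimes\nu_2,\qquad
P''=\frac{P_{12}P_{23}}{p_2},\quad \nu''=\frac{\nu_{12}\nu_{23}}{\nu_2}.
\]
Both $P'$ and $P''$ are couplings of $p_1,p_2,p_3$. Both $\nu'$ and $\nu''$ are probability laws independent of $\rho$. With $D_2=D(p_2\|\nu_2)<\infty$,
\begin{align*}
D(P'\|\nu')&=D(P_{13}\|\nu_{13})+D_2\le D(\rho\|\sigma)+D_2,\\
D(P''\|\nu'')&=D(P_{12}\|\nu_{12})+D(P_{23}\|\nu_{23})-D_2\le2D(\rho\|\sigma)-D_2 .
\end{align*}
By joint convexity, $P=(P'+P'')/2$ and $\nu=(\nu'+\nu'')/2$ satisfy $D(P\|\nu)\le\frac32D(\rho\|\sigma)$.

\step{Step 4: general $K$.}
Split $[K]$ into pairs and at most one triple, and take product laws.
\end{proof}

\subsection{Formal simulation theorem}

\begin{theorem}[Classical simulation]\label{thm:sim-formal}
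Fix a $q$-qubit quantizer with $K\ge2$ contexts.
\begin{enumerate}
\item[(a)] Some classical quantizer has the same output law for every instance and context. On every instance its expected length is at most $Kq/2+2\log(Kq/2+1)+O(1)$.
\item[(b)] For $0<\eps\le1/2$, some classical quantizer of fixed length $\lceil K/2\rceil\bigl(q+2\log(1/\eps)+O(1)\bigr)$ has output law within total variation $2\eps$ of the quantum one, for every instance and context.
\end{enumerate}
The $O(1)$ terms are absolute constants.
\end{theorem}

\begin{proof}
\emph{Part (a).} Apply Lemma~\ref{lem:coupling} with $\sigma=2^{-q}I$, so that $D(\rho_a\|\sigma)\le q$. The seed is an i.i.d.\ sequence with law $\nu$. The encoder stores the index given by (F2), and the decoder reads the $\tau$-th entry of the selected tuple.

\emph{Part (b).} It suffices to treat two contexts and then group the contexts in pairs. Take $\nu$ from~\eqref{eq:nu0} and $\lambda=2^q/(4\eps)$. For outcome sets $S,T$, let $A=\sum_{y\in S}E^1_y$ and $B=\sum_{y'\in T}E^2_{y'}$. With $V=[A^{1/2}\ B^{1/2}]$ we have $\|A+B\|=\|V^\dagger V\|\le1+\|A^{1/2}B^{1/2}\|$. Hence
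\[
p_1(S)+p_2(T)\le1+\sqrt{\Tr AB}\le1+\eps+\lambda\,\nu(S\times T).
\]
Consider the network with capacity $p_1(y)$ from the source to $y$, capacity $\lambda\nu(y,y')$ from $y$ to $y'$, and capacity $p_2(y')$ from $y'$ to the sink. Each cut has capacity $2-p_1(S)-p_2(T)+\lambda\nu(S\times T)\ge1-\eps$. So there is a measure $\phi\le\lambda\nu$ of mass at least $1-\eps$ whose marginals are at most $p_1$ and $p_2$.

The encoder scans $\lceil2\lambda\ln(1/\eps)\rceil$ public samples from $\nu$, accepts each with probability $\phi/(\lambda\nu)$, and stores the first accepted index. It fails with probability at most $\eps$, and then stores any index. On success the sample has the law of $\phi$ normalized, whose marginals are within $\eps$ of $p_1$ and $p_2$.
\end{proof}

\subsection{From exponential moments to memory}

\begin{lemma}[Memory bound]\label{lem:memory}
Let $\mathbf v$ denote a list of outputs, one for each context, and let $G(a,\mathbf v)$ be a bounded score. Suppose that $\E_a2^{\beta G(a,\mathbf v)}\le2^{C}$ for every fixed list that the decoder is allowed to produce. Then every classical quantizer of expected length $b$ satisfies $\beta\,\E G\le b+C$.
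\end{lemma}

\begin{proof}
Include the decoder's coins in the seed and fix the seed. Each word $\mathsf m$ now determines a list $\mathbf v(\mathsf m)$. For the stored word $\mathsf m$, Kraft's inequality gives
\[
\E\,2^{\beta G(a,\mathbf v(\mathsf m))-|\mathsf m|}\le\sum_{\mathsf m'}2^{-|\mathsf m'|}\,\E_a2^{\beta G(a,\mathbf v(\mathsf m'))}\le2^C .
\]
Average over the seed and apply Jensen's inequality.
\end{proof}

\subsection{The game}

In Sections A.4--A.7, $K$ is fixed and $s$ is a large power of two. Asymptotic notation refers to $s\to\infty$. Put
\[
h=s^3,\qquad d=2^h,\qquad \kappa=6\log s,\qquad p=2^{-\kappa}=s^{-6},\qquad r=2s/p .
\]
Let $\Gamma$ be the group of functions $\F_2^h\to\{\pm1\}$ under pointwise multiplication. The characters $\chi_\ell(x)=(-1)^{\ell\cdot x}$ form a subgroup of order $d$. Let $\mc X$ be the quotient. Each coset in $\mc X$, scaled by $d^{-1/2}$, is an orthonormal basis of $\R^d$.

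A \emph{noise sample} $\omega$ consists of the following independent variables: uniform matrices $L_1,\dots,L_r\in\F_2^{\kappa\times h}$, uniform vectors $e_1,\dots,e_r\in\F_2^\kappa$, and signs $z(x)$ for $x\in\F_2^h$, each equal to $-1$ with probability $1/s$. Let $\varphi:\F_2^\kappa\to\{\pm1\}$ equal $-1$ only at $0$, and define
\[
w_\omega(x)=z(x)\prod_{i=1}^r\varphi(L_ix+e_i).
\]
For $c\in(\F_2^\kappa)^r$ write $\ell_\omega(c)=\sum_iL_i^\top c_i$. Let $\mc C$ be the set of $c$ with at most $s^2$ nonzero components. Then
\begin{equation}\label{eq:list}
|\mc C|\le(r2^\kappa)^{s^2}=(2s^{13})^{s^2}=2^{o(h)} .
\end{equation}

The referee draws $\omega$ and a uniform $t\in\mc X$. The players receive the cosets $t$ and $tw_\omega$, and answer with elements $v$ and $v'$ of them. They win if $v'=v\,w_\omega\chi_{\ell_\omega(c)}$ for some $c\in\mc C$.

\begin{lemma}[Game values]\label{lem:game}
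\begin{enumerate}
\item[(a)] Players who measure a maximally entangled state of local dimension $d$ in their two bases win with a probability $\mathrm{val}(\omega)$ that does not depend on $t$. Moreover $\E\,\mathrm{val}(\omega)\ge1-12/s$.
\item[(b)] There is $\theta=2^{-(1-o(1))h}\ge2^{-h}$ with the following property. For every classical strategy for $K$ parallel copies and every $T\subseteq[K]$, all copies in $T$ are won with probability at most $\theta^{|T|}$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: the quantum value.}
The answers $(v,vw_\omega\chi_\ell)$ occur with probability $\hat w_\omega(\ell)^2/d$. Thus $\mathrm{val}(\omega)=\sum_{\ell\in\ell_\omega(\mc C)}\hat w_\omega(\ell)^2$. Condition on the matrices $L_i$, which fixes the map $\ell_\omega$. The function $g=w_\omega z$ has the expansion
\[
g=\sum_{c\in(\F_2^\kappa)^r}\Bigl(\prod_i\hat\varphi(c_i)(-1)^{c_i\cdot e_i}\Bigr)\chi_{\ell_\omega(c)} .
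\]
Averaging over the $e_i$ removes the cross terms, so
\[
\E\,\hat g(\ell)^2=\sum_{c:\,\ell_\omega(c)=\ell}\ \prod_i\hat\varphi(c_i)^2 .
\]
The numbers $\prod_i\hat\varphi(c_i)^2$ form a product law on $c$. Since $\hat\varphi(0)=1-2p$, the mean number of nonzero components under this law is at most $4pr=8s$. By Markov's inequality, $\mc C$ has mass at least $1-8/s$. Finally,
\[
\E_z\hat w_\omega(\ell)^2\ge(\E_z\hat w_\omega(\ell))^2=(1-2/s)^2\hat g(\ell)^2 .
\]
Hence $\E\,\mathrm{val}(\omega)\ge(1-2/s)^2(1-8/s)\ge1-12/s$.

\step{Step 2: Fourier coefficients of the noise.}
Fix $c\in\mc C$ and $A\subseteq\F_2^h$. Put $\xi=w_\omega\chi_{\ell_\omega(c)}$ and $\lambda_c(A)=\E\prod_{x\in A}\xi(x)$. The function $\xi$ is a product of independent factors, one for $z$ and one for each $(L_i,e_i)$. So $\lambda_c(A)$ factors into terms of modulus at most one.

The term for $z$ is $(1-2/s)^{|A|}$. If $|A|>1/(2p)$, it is at most $e^{-s^5}$.

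Suppose instead that $|A|\le1/(2p)$. At least $r-s^2\ge s/p$ indices have $c_i=0$. Each contributes $\E(-1)^J$, where $J$ counts the $x\in A$ with $L_ix=e_i$. These events are pairwise independent and have probability $p$. Therefore
\[
\tfrac12|A|p\le|A|p-|A|^2p^2\le\Pr(J=1)\le\Pr(J\text{ odd})\le|A|p\le\tfrac12 ,
\]
and $0\le\E(-1)^J\le1-|A|p$. We conclude that
\begin{equation}\label{eq:eig}
|\lambda_c(A)|\le e^{-s|A|}\ \text{ if }|A|\le\tfrac1{2p},\qquad
|\lambda_c(A)|\le e^{-s^5}\ \text{ otherwise.}
\end{equation}

\step{Step 3: the classical value.}
Let $j=|T|\ge1$. Fix the players' randomness and the referee's choices outside $T$. This leaves a deterministic strategy for $j$ copies. Let $f,f':\Gamma^j\to\{0,1\}$ indicate the answer tuples that the players choose. Each selects one point from every tuple of cosets, so both have mean $d^{-j}$. A union bound gives
\[
\Pr(\text{win all})\le\sum_{\mathbf c\in\mc C^j}d^j\;\E\bigl[f(u)f'(u\xi_{\mathbf c})\bigr].
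\]
Here $u$ is uniform in $\Gamma^j$, and $\xi_{\mathbf c}$ has independent components as in Step 2.

Expand in the Fourier basis of the cube $\Gamma^j$, indexed by $\mathbf A=(A_1,\dots,A_j)$. By~\eqref{eq:eig}, the multiplier of $\hat f(\mathbf A)\hat f'(\mathbf A)$ has modulus at most $\varrho^{|\mathbf A|}+e^{-s^5}$, where $\varrho=e^{-s}$ and $|\mathbf A|=\sum_i|A_i|$. Cauchy--Schwarz, (F3) and Parseval's identity give
\[
\E\bigl[f(u)f'(u\xi_{\mathbf c})\bigr]\le d^{-2j/(1+\varrho)}+e^{-s^5}d^{-j}.
\]
We have $2/(1+\varrho)-1\ge1-2\varrho$, and $e^{-s^5}\le d^{-K}$ once $s^2\ge K$. So the winning probability is at most $2|\mc C|^jd^{-j(1-2\varrho)}$. Take $\theta=2|\mc C|\,d^{-(1-2\varrho)}$ and use~\eqref{eq:list}.
\end{proof}

\subsection{Hidden pairs}

Let $n=|\mc X|^K$ and $\delta=24K/s$. There is one left site and one right site for each $t=(t_1,\dots,t_K)\in\mc X^K$. Call a noise sample \emph{good} if $\mathrm{val}(\omega)\ge1-\delta$.

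Under a preliminary law $\Pr_0$, every left site $t$ draws $K$ independent noise samples $\omega^t_1,\dots,\omega^t_K$, independently of the other sites. Its \emph{partner} is the right site $t^*=(t_\tau w_{\omega^t_\tau})_{\tau\in[K]}$. Let $\mc E$ be the event that all noise samples are good and $t\mapsto t^*$ is a bijection. The \emph{pairing data} are the noise samples conditioned on $\mc E$.

A \emph{record} for context $\tau$ assigns to each of the $2n$ sites an element of its $\tau$-th coset. The set $\mc Y_\tau$ of records has $2^{2nh}$ elements. A record is \emph{valid} if at least $(1-2\delta)n$ of the pairs $(t,t^*)$ win the game with noise sample $\omega^t_\tau$.

\begin{lemma}[Hidden pairs]\label{lem:pairs}
\begin{enumerate}
\item[(a)] Store a maximally entangled state on each pair $(t,t^*)$, using $2nh$ qubits in total. Measuring each site in its $\tau$-th basis gives a valid record with probability at least $1-e^{-2\delta^2n}$.
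\item[(b)] Let $\beta=(1-2\delta)n\log(1/\theta)$, so that $\beta=(1-o(1))nh$ and $\beta\le nh$. For any fixed records $y_\tau\in\mc Y_\tau$, the number $V$ of valid ones satisfies $\E\,2^{\beta V}\le2^{(K+3)n}$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: the cost of conditioning.}
By Lemma~\ref{lem:game}(a) and Markov's inequality, a noise sample fails to be good with probability at most $1/(2K)$. So all $K$ samples of a site are good with some probability $g\ge1/2$. Given this, let $B_{t,t'}$ be the probability that $t^*=t'$. It depends only on $t^{-1}t'$ in the group $\mc X^K$, so $B$ is doubly stochastic. By (F4),
\[
\Pr\nolimits_0(\mc E)=g^n\operatorname{per}B\ge(2e)^{-n}\ge2^{-3n}.
\]

\step{Step 2: part (a).}
Given the pairing data, the pairs win independently, each with probability at least $1-\delta$. Apply Hoeffding's inequality.

\step{Step 3: part (b).}
The records give an answer tuple for every question tuple on each side. They therefore form a deterministic strategy for $K$ parallel copies. Let $Z_t$ be the number of contexts in which $(t,t^*)$ wins. Under $\Pr_0$ the variables $Z_t$ are independent, and for uniform $t$ the pair $(t,\omega^t)$ has the referee's law. Lemma~\ref{lem:game}(b) gives
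\[
\frac1n\sum_t\E_0\,\theta^{-Z_t}\le\sum_{T\subseteq[K]}\theta^{-|T|}\Pr(\text{all copies in $T$ are won})\le2^K .
\]
By independence and the AM--GM inequality, $\E_0\,\theta^{-\sum_tZ_t}\le2^{Kn}$. Conditioning on $\mc E$ costs a factor of at most $2^{3n}$. The claim follows because $\sum_tZ_t\ge(1-2\delta)nV$ and $\theta<1$.
\end{proof}

\subsection{The tag register}

The tag is a variant of hidden matching in which edges are replaced by the blocks of a polynomial design~\cite{NW}. Let $\F$ be the field with $2^k$ elements, where $k=\lceil2nh/(s/2-1)\rceil$. Fix distinct $\alpha_1,\dots,\alpha_s\in\F$ and a Hadamard matrix $H$ of order $s$. For each $\tau$, assign to the records $y\in\mc Y_\tau$ distinct polynomials $P_y$ of degree less than $s/2$ with zero constant term. The choice of $k$ provides enough of them.

The \emph{tag data} are independent uniform signs $x(i,\gamma)$ for $(i,\gamma)\in[s]\times\F$, independent of the pairing data. The tag register holds the state proportional to $\sum x(i,\gamma)|i,\gamma\rangle$. It has $k+\log s=o(nh)$ qubits. After obtaining a record $y$, the decoder measures it in the orthonormal basis
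\[
s^{-1/2}\sum_{i=1}^sH_{ji}\,|i,\,P_y(\alpha_i)+c\rangle,\qquad c\in\F,\ j\in[s].
\]
The full outcome is $o=(y,c,j)\in\mc O_\tau=\mc Y_\tau\times\F\times[s]$. Call it \emph{possible} if
\begin{equation}\label{eq:tag}
\sum_{i=1}^sH_{ji}\,x\bigl(i,P_y(\alpha_i)+c\bigr)\ne0 .
\end{equation}
The measurement returns only possible outcomes.

\begin{lemma}[Large sets contain an impossible outcome]\label{lem:tag}
Let $u=2^sKnh$ and $m_0=s(su)^{s/2}$. A fixed subset of $\mc O_\tau$ with more than $m_0$ elements consists only of possible outcomes with probability at most $2^{-Knh}$.
\end{lemma}

\begin{proof}
The \emph{block} of $(y,c,j)$ is the set of $s$ points that appear in~\eqref{eq:tag}. Distinct pairs $(y,c)$ give distinct polynomials of degree less than $s/2$, so their blocks share fewer than $s/2$ points. Each block belongs to $s$ outcomes. The subset therefore involves more than $(su)^{s/2}$ blocks.

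We choose $u$ of these blocks in turn, so that each has fewer than $s/2$ points in the union $U$ of the earlier ones. Any $s/2$ points of $U$ lie in at most one block. So at most $|U|^{s/2}\le(su)^{s/2}$ blocks are excluded at each stage, and a choice is always available.

Take one outcome of the subset for each chosen block, and reveal the signs block by block. When a block is reached, fewer than $s/2$ of the $s$ terms of~\eqref{eq:tag} are known. Some assignment of the remaining signs makes the sum zero, and it has probability at least $2^{-s}$. Thus all $u$ outcomes are possible with probability at most $(1-2^{-s})^u\le2^{-Knh}$.
\end{proof}

\subsection{Formal main separation}

\begin{theorem}[Sharpness of $K/2$]\label{thm:sharp-formal}
Let $K\ge2$ and $0<\eps<1$. For arbitrarily large $q$ there is a finitely supported distribution of instances, with a single row $W\in\{\pm1\}^M$ and $M=K2^q$, such that the following hold.
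\begin{enumerate}
\item[(a)] A $q$-qubit quantizer with outputs in $\{\pm1\}^M$ has expected error at most $\eps$ on every instance and in every context. A constant output has error exactly $1$.
\item[(b)] Every classical quantizer of expected length $b$, with arbitrary real outputs, has risk at least $1-2b/(Kq)-\eps$.
\item[(c)] For $0\le b\le Kq/2$, some classical quantizer of expected length at most $b$ has risk at most $1-2b/(Kq)+2\eps$.
\end{enumerate}
\end{theorem}

\begin{proof}
We work with $\{0,1\}$-valued vectors. Replacing every vector $v$ by $2v-\mathbf 1$ and every $\Sigma_\tau$ by $\Sigma_\tau/4$ preserves all errors and gives the stated form. Put $\eps_0=\eps/2$ and $q=2nh+k+\log s$. Then $|\mc O_\tau|=2^q$ and $\beta=(1-o(1))q/2$.

\step{Step 1: the instance.}
Draw the pairing data and the tag data. The coordinates are the disjoint union of the sets $\mc O_\tau$. Define
\[
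\Lambda_o=\begin{cases}
(4\cdot2^q/\eps_0)^2&\text{if $o$ is not possible},\\
(4m_0/\eps_0)^2&\text{if $o$ is possible and its record is not valid},\\
0&\text{otherwise.}
\end{cases}
\]
On the block $\mc O_\tau\times\mc O_\tau$, let $\Sigma_\tau$ be the all-ones matrix plus $\operatorname{diag}(\Lambda_o)$, and let it vanish elsewhere. Each $\mc O_\tau$ contains an outcome with $\Lambda_o=0$, because the quantum measurement returns one with positive probability. Let $W$ be the indicator of the first such outcome in each $\mc O_\tau$. For every real vector $v$,
\begin{equation}\label{eq:loss}
R_\tau(a,v)=\Bigl(1-\sum_{o\in\mc O_\tau}v_o\Bigr)^2+\sum_{o\in\mc O_\tau}\Lambda_ov_o^2 .
\end{equation}
In particular, $v=0$ has error $1$.

\step{Step 2: the quantum risk.}
The encoder picks any pairing and tag data that produce the instance, and stores the entangled pairs and the tag register. The decoder obtains an outcome $o$ and returns the $o$-th unit vector, whose error is $\Lambda_o$. By Lemma~\ref{lem:pairs}(a), the expected error is at most $(4m_0/\eps_0)^2e^{-2\delta^2n}$. Here $\log m_0=O(s^2+s\log n)$, while $\delta^2n\ge n/s^2$ and $n=2^{K(d-h)}$ is doubly exponential in $s^3$. The bound tends to zero, which proves (a).

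\step{Step 3: outputs with small error.}
Fix a real vector $v$. Call $o\in\mc O_\tau$ \emph{heavy} if $|v_o|\ge\eps_0/(4\cdot2^q)$. Suppose that $R_\tau(a,v)\le1-\eps_0$.

Every heavy outcome is possible, since otherwise it would contribute at least $1$ to~\eqref{eq:loss}. The first term of~\eqref{eq:loss} gives $\sum_{o\in\mc O_\tau}v_o\ge1-\sqrt{1-\eps_0}\ge\eps_0/2$. So the heavy entries have total modulus at least $\eps_0/4$.

If there are at most $m_0$ heavy outcomes, an entry of largest modulus in $\mc O_\tau$ is heavy and has modulus at least $\eps_0/(4m_0)$. Its record is valid, since otherwise it would contribute at least $1$ to~\eqref{eq:loss}.

\step{Step 4: the exponential moment.}
Fix outputs $v^1,\dots,v^K$, and let $G$ count the contexts with $R_\tau(a,v^\tau)\le1-\eps_0$. Let $y_\tau$ be the record of an entry of $v^\tau$ of largest modulus in $\mc O_\tau$. These records and the heavy sets do not depend on the instance.

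Let $\mc B$ be the event that, for some $\tau$, the vector $v^\tau$ has more than $m_0$ heavy outcomes and all of them are possible. Lemma~\ref{lem:tag} gives $\Pr(\mc B)\le K2^{-Knh}$. Outside $\mc B$, Step 3 shows that $G$ is at most the number $V$ of valid records among the $y_\tau$. By Lemma~\ref{lem:pairs}(b),
\begin{equation}\label{eq:moment}
\E\,2^{\beta G}\le\E\,2^{\beta V}+2^{\beta K}\Pr(\mc B)\le2^{(K+3)n}+K\le2^{(K+4)n}.
\end{equation}

\step{Step 5: the classical risk.}
Lemma~\ref{lem:memory} gives $\E G\le(b+(K+4)n)/\beta$. The risk is therefore at least
\[
(1-\eps_0)\Bigl(1-\frac{\E G}{K}\Bigr)\ge1-\eps_0-\frac{b+(K+4)n}{K\beta}.
\]
Since $n=o(\beta)$ and $\beta=(1-o(1))q/2$, the right side is $1-\eps_0-2b/(Kq)-o(1)$, uniformly for $b\le Kq/2$. For larger $b$, part (b) is trivial.

For (c), let $b_0=(1+o(1))Kq/2$ be the length bound in Theorem~\ref{thm:sim-formal}(a). With probability $b/b_0$, decided by the seed, simulate the quantum quantizer. Otherwise store nothing and return the constant output. The risk is at most $1-b/b_0+\eps$.
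\end{proof}

\subsection{Formal joint-coding theorem}

\begin{theorem}[Joint coding]\label{thm:block-formal}
Draw $m$ instances independently from a finitely supported distribution, and give each an independent context in $[K]$. Encoders see all the instances, and decoders see all the contexts.
\begin{enumerate}
\item[(a)] For every quantum quantizer with $Q$ qubits in total, some classical quantizer has the same risk on each layer and expected length at most $KQ/2+2\log(KQ/2+1)+O(1)$.
\item[(b)] For the distribution of Theorem~\ref{thm:sharp-formal}, every classical quantizer of expected length $mb$ has average risk per layer at least $1-2b/(Kq)-\eps$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Part (a).} Let $\sigma$ be the average stored state, and restrict the memory $\mathsf Q$ to its support. For layer $i$, let $\rho^i_a$ be the average state given $a_i=a$. Let $E^{i,\tau}$ be the POVM for the output of layer $i$ in context $\tau$, averaged over the other contexts. By independence, these states and POVMs determine the risk of layer $i$. Independence and strong subadditivity also give
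\[
\sum_i\E\,D(\rho^i_{a_i}\|\sigma)=\sum_iI(a_i;\mathsf Q)\le I(a_1,\dots,a_m;\mathsf Q)\le Q .
\]
Apply Lemma~\ref{lem:coupling} to each layer. Then apply (F2) to the product of the couplings and the product of the reference laws, and average using concavity of the logarithm.

\emph{Part (b).} Include the context pattern in the seed, where the encoder ignores it. Let $v^{i,\tau}$ be the output for layer $i$ when its context is replaced by $\tau$. The risk of layer $i$ is $K^{-1}\sum_\tau\E R_\tau(a_i,v^{i,\tau})$. Define $G_i$ from these outputs as in Step 4 above. For fixed outputs, independence and~\eqref{eq:moment} give $\E\,2^{\beta\sum_iG_i}\le2^{(K+4)nm}$. Lemma~\ref{lem:memory} and the calculation in Step 5 finish the proof.
\end{proof}

\subsection{Formal separation with one qubit per weight}

\begin{theorem}[Linear advantage with sign outputs]\label{thm:chsh-formal}
There are absolute constants $c,C>0$ with the following property. Let $K\ge2$, let $n$ be a positive multiple of $2^K$, and let $M=3n$. There is a distribution of single-row instances of width $M$, with $\frac12I\preceq\Sigma_\tau\preceq\frac32I$, such that:
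\begin{enumerate}
\item[(a)] A quantizer with one qubit per weight has risk less than $0.564\,n$. Its state is a product of one- and two-qubit states. It measures each qubit once in $X$ or $Z$ and multiplies the signs by a fixed scale.
\item[(b)] Every classical quantizer with risk at most $0.57\,n$ and outputs of the form $\mu B$, with $\mu\in\R$ and $B\in\{\pm1\}^M$, has expected length at least $(cK-C)M$.
\end{enumerate}
In (b), both $\mu$ and $B$ may depend on the seed, the word and the context.
\end{theorem}

\begin{proof}
\emph{Step 1: the instance.}
There are $n$ anchor coordinates, $n$ left coordinates and $n$ right coordinates. The row $W$ is $1$ on the anchors and $0$ elsewhere. Each left or right coordinate $i$ has a fixed type $t_i\in\{0,1\}^K$, and all types occur equally often on each side. Draw a uniform bijection $i\mapsto i^*$ from left to right. The matrix $\Sigma_\tau$ has unit diagonal, entries $-\frac12(-1)^{t_{i,\tau}t_{i^*,\tau}}$ at $(i,i^*)$ and $(i^*,i)$, and zeros elsewhere.

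For a sign vector $B$, let $\Delta_\tau=\frac1n\sum_{i\text{ left}}(-1)^{t_{i,\tau}t_{i^*,\tau}}B_iB_{i^*}$. A fraction $(1+\Delta_\tau)/2$ of the pairs wins the CHSH game~\cite{CHSH} in context $\tau$. We have
\begin{equation}\label{eq:chsh}
R_\tau(a,\mu B)=\sum_{j\text{ anchor}}(1-\mu B_j)^2+n\mu^2(2-\Delta_\tau)\ge n\,\Phi(\Delta_\tau),\qquad\Phi(\Delta)=\frac{2-\Delta}{3-\Delta}.
\end{equation}
The inequality follows by minimizing $(1-|\mu|)^2+\mu^2(2-\Delta_\tau)$ over $\mu$. The function $\Phi$ is decreasing.

\step{Step 2: the quantum risk.}
Store $|0\rangle$ on each anchor and measure it in $Z$. On each pair store $(I\otimes U)(|00\rangle+|11\rangle)/\sqrt2$, where $U=\cos(\pi/8)Z+\sin(\pi/8)X$. This state has
\[
\langle Z\otimes Z\rangle=\langle Z\otimes X\rangle=\langle X\otimes Z\rangle=-\langle X\otimes X\rangle=1/\sqrt2 .
\]
In context $\tau$, measure coordinate $i$ in $Z$ if $t_{i,\tau}=0$ and in $X$ otherwise. Then $\E\Delta_\tau=1/\sqrt2$. With $\mu=1/(3-1/\sqrt2)$, the identity in~\eqref{eq:chsh} gives risk $n\Phi(1/\sqrt2)<0.564\,n$.

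\step{Step 3: the exponential moment.}
Fix a sign vector for each context, and let $G$ count the contexts with $\Delta_\tau\ge0.6$. Fix $T\subseteq[K]$ of size $j\ge1$, and let $Z_i$ be the number of contexts in $T$ won by $(i,i^*)$.

First let the partners $i^*$ be independent and uniform. For uniform $i$, the pair $(i,i^*)$ plays a classical strategy for $j$ copies of CHSH: each player picks a random coordinate whose type agrees with the questions, and answers with its signs. The classical value of CHSH is $3/4$. With $C_0,\gamma$ from (F5) for the threshold $0.775$,
\[
\frac1n\sum_i\E\,2^{\gamma(Z_i-0.775j)}\le1+C_0 .
\]
If $\Delta_\tau\ge0.6$ for all $\tau\in T$, then $\sum_iZ_i\ge0.8\,jn$. By independence, AM--GM and Markov's inequality, this has probability at most $(1+C_0)^n2^{-\gamma jn/40}$.

Conditioning the partners to form a bijection gives our distribution and costs a factor $n^n/n!\le e^n$. Put $\beta=\gamma n/40$ and sum over $T$. Since $K\le n$,
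\[
\E\,2^{\beta G}\le2^K\bigl(e(1+C_0)\bigr)^n\le2^{C_1n},\qquad C_1=\log\bigl(2e(1+C_0)\bigr).
\]

\step{Step 4: the classical length.}
By~\eqref{eq:chsh}, the risk is at least $n\Phi(0.6)(1-\E G/K)$, and $\Phi(0.6)=7/12$. Risk at most $0.57\,n$ therefore forces $\E G\ge K/50$. Lemma~\ref{lem:memory} gives $b\ge\gamma Kn/2000-C_1n$, which proves (b).
\end{proof}

\end{document}
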